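# When does bound entanglement help in quantum state merging?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free PPT entanglement does not lower the singlet rate for merging a pure state. We ask whether it helps for a typical mixed state. We consider tripartite states of full rank that are left invariant by no channel on the merging parties except the identity. Almost every state is of this kind if the third party holds at least a qubit. For these states the answer depends on whether the sender has a nonconstant observable that is uncorrelated with every observable of the receiver. Let the conditional entropy be positive, and let $n$ copies be merged with a fixed fidelity between zero and one. If such an observable exists, PPT states save $\Theta(\sqrt n\log n)$ singlets compared with LOCC. Otherwise they save at most $O(\sqrt n)$. At zero conditional entropy and without singlets, LOCC never achieves perfect asymptotic merging of these states, while PPT assisted LOCC achieves it exactly when such an observable exists.

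## I. Introduction

In quantum state merging, Alice, Bob and Charlie hold many copies of a state $\rho=\rho^{ABC}$. Bob has to hand his share to Charlie without disturbing the correlations with Alice. Local operations and classical communication (LOCC) are free, and singlets must be paid for. For pure states the price per copy is the conditional entropy [1]

$$h=S(\rho^{BC})-S(\rho^{C}).$$

The task was extended to mixed states in [2].

Streltsov [3] gave Bob and Charlie a second free resource, namely all states with positive partial transpose (PPT). He showed that this leaves the rate for pure states unchanged. His example in which PPT states make perfect merging possible assumes the existence of NPT bound entanglement. For mixed states, he gave a sufficient and a necessary condition for perfect merging, with a gap between them.

Here we ask whether bound entanglement helps for a *typical* mixed state, and which property of the state decides this. We determine the order of the possible saving beyond $\sqrt n$, and we classify the typical states that can be merged perfectly. The criterion is not entropic. It is the operator Schmidt rank of $\rho^{BC}$.

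The closest earlier results concern first-order rates or pure states. Koashi and Imoto showed that a generic mixed source cannot be compressed blindly below its entropy [4]. Khanian and Winter obtained a related statement with side information [5], and strong converses for mixed-state compression appear in [6,7]. For pure states, the strong converse exponent of merging is known [8], and the second-order term of compression is of order $\sqrt n$ with or without classical communication [9]. That $h$ is the rate for typical mixed states is therefore expected. Our contribution is the effect of bound entanglement beyond this rate.

## II. Merging with singlets and PPT states

All systems are finite dimensional, $d_B\ge2$, and logarithms are binary. We use the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and write $Q=BC$.

Let $\mathcal F_{\rm PPT}(n,K)$ be the supremum of the fidelity with which $\rho^{\otimes n}$ can be merged by LOCC between Bob and Charlie, assisted by an arbitrary PPT state and by a maximally entangled state $\Phi_K$ of Schmidt rank $K$. Without the PPT state we write $\mathcal F_{\rm LOCC}(n,K)$. The case $K=1$ is the setting of [3]. The number of singlets needed for fidelity $f$ is

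$$E_X(n,f)=\min\{\log K:\mathcal F_X(n,K)\ge f\},\qquad X\in\{\mathrm{LOCC},\mathrm{PPT}\}.$$

We call $\rho$ **regular** if it has full rank and the identity is the only channel on $Q$ that leaves $\rho^{AQ}$ invariant. For $d_A\ge2$, almost every state is regular (Appendix E).

Consider the space

$$\mathcal U=\{L \text{ on } B:\ \mathrm{Tr}_B[(L\otimes 1)\rho^{BC}]=0\}.$$

It is closed under adjoints. Its Hermitian elements are Bob's observables that have mean zero conditioned on every measurement outcome of Charlie.

Following [10], we call $\rho^{BC}$ **faithful** if $\mathcal U=\{0\}$, that is, if its operator Schmidt rank is $d_B^2$. It is never faithful when $d_B>d_C$. It is almost always faithful when $d_B\le d_C$.

## III. Perfect asymptotic merging

We first consider merging without singlets. For $h<0$ the fidelity tends to one under LOCC [1]. The next theorem covers the remaining regular states.

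**Theorem 1.** *Let $\rho$ be regular.*

1. *If $h>0$, then $\mathcal F_{\rm PPT}(n,1)\to0$.*
2. *If $h=0$, then $\limsup_n\mathcal F_{\rm LOCC}(n,1)<1$.*
3. *If $h=0$ and $\rho^{BC}$ is not faithful, then $\mathcal F_{\rm PPT}(n,1)\to1$.*
4. *If $h=0$ and $\rho^{BC}$ is faithful, then $\limsup_n\mathcal F_{\rm PPT}(n,1)<1$.*

The proof is given in the Appendix. The condition $h\le0$ is listed in [3] as sufficient for perfect asymptotic merging. Parts 2 and 4 show that the case of equality has to be removed from it. Statements about rates are not affected.

As an example, take

$$\rho^{BC}=(1-p)|\phi^+\rangle\langle\phi^+|+p\,\frac{1}{d_Bd_C},$$

where $|\phi^+\rangle$ is a two-qubit Bell state, and choose $p\in(0,1)$ such that $h=0$. This state has a regular extension to a qubit $A$ (Appendix E). For $d_B=3$ and $d_C=2$, the extension can be merged perfectly with bound entanglement and not without it. No assumption on NPT bound entanglement is needed. For $d_B=d_C=2$ the marginal is faithful, and even PPT assistance does not give perfect merging.

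## IV. Singlets saved by bound entanglement

We now turn to $h>0$. A Lindblad generator $\mathcal L$ on $Q$ with jump operators $L_a$ has the error rate

$$\nu(\mathcal L)=\sum_a\left(\mathrm{Tr}[\rho L_a^\dagger L_a]-|\mathrm{Tr}[\rho L_a]|^2\right).$$

Its visibility is the Fisher information $J(\mathcal L)=\mathrm{Tr}[\rho\,\mathsf S^2]$, where $\frac12(\rho\mathsf S+\mathsf S\rho)=(\mathrm{id}_A\otimes\mathcal L)(\rho)$. We define

$$J_0=\inf_{\nu(\mathcal L)=1}J(\mathcal L),\qquad J_1=\inf J(\mathcal L_{\mathcal U}+\mathcal L').$$

In the second infimum, $\mathcal L_{\mathcal U}$ has its jump operators in $\mathcal U$ and satisfies $\nu(\mathcal L_{\mathcal U})=1$, while $\mathcal L'$ is any generator on $Q$. For regular states $0<J_0\le J_1$, and $J_1$ is finite exactly when $\rho^{BC}$ is not faithful.

**Theorem 2.** *Let $\rho$ be regular with $h>0$, and fix $0<f<1$.*

1. *$E_{\rm LOCC}(n,f)=nh+O(\sqrt n)$.*
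2. *If $\rho^{BC}$ is faithful, then $E_{\rm PPT}(n,f)=nh+O(\sqrt n)$.*
3. *If $\rho^{BC}$ is not faithful, then*

$$\sqrt{\frac{\ln(1/f)}{2J_1}}-o(1)\ \le\ \frac{nh-E_{\rm PPT}(n,f)}{\sqrt n\,\log n}\ \le\ \sqrt{\frac{\ln(1/f)}{2J_0}}+o(1).$$

For $d_B>d_C$, bound entanglement therefore helps for almost every state with $h>0$, provided $d_A\ge2$. Given $nh-\sqrt{n\log n}$ singlets, the fidelity tends to one with PPT states and to zero without them.

The two bounds in part 3 coincide if $d_C=1$. In that case every generator is a Hamiltonian term plus jumps in $\mathcal U$, so $J_1=J_0$. For instance, let

$$\rho^{AB}=p|\phi^+\rangle\langle\phi^+|+(1-p)\frac14,\qquad 0<p<1.$$

By twirling and convexity the optimal generator is depolarizing, which gives

$$J_0=\frac{16p^2}{3(1-p)(1+3p)}.$$

This example includes separable states.

The converse bounds for PPT assisted LOCC use only that these protocols are PPT operations in the sense of Rains [11]. Both theorems therefore also hold for that larger class.

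## V. Origin of the advantage

A state of full rank tolerates errors on about $\sqrt n$ of its $n$ copies, because they are masked by statistical fluctuations. We show that a regular state tolerates no more than this.

Under LOCC, each error is worth only a bounded number of singlets. With bound entanglement, the unknown *position* of an error is also useful. Errors at different positions enter the partial transpose with fluctuating signs, so that $k$ errors reduce its norm by roughly $\binom nk^{1/2}$. For $k\sim\sqrt n$ this is a saving of $\frac14\log n$ singlets per error.

Our protocol obtains this cancellation from errors that are uncorrelated with Charlie's side information. If $\rho^{BC}$ is faithful there are no such errors, and we prove that no other protocol achieves a saving of this order.

## VI. Conclusions

For regular states, bound entanglement saves more than $O(\sqrt n)$ singlets exactly when $\rho^{BC}$ is not faithful. The same condition decides whether it enables perfect merging at zero conditional entropy.

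We have not determined the exact coefficient in part 3 of Theorem 2 for $d_C>1$. We also do not know whether PPT states help at order $\sqrt n$ in the faithful case. Our protocol uses PPT states of very large dimension, which we have not tried to reduce.

## Appendix A: Implementing a PPT channel with output at Charlie

We write $\Gamma$ for partial transposition on Bob's side, $T$ for the map transposing Bob's input, and $\mathbb F$ for the flip operator. The notation $\Lambda\preceq\Lambda'$ means that $\Lambda'-\Lambda$ is completely positive (CP). We will use repeatedly that $\pm X\le X'$ and $\pm Y\le Y'$ imply $\pm X\otimes Y\le X'\otimes Y'$ and $\mathrm{Tr}[XY]\le\mathrm{Tr}[X'Y']$.

The following lemma is only a tool, and we claim no novelty for it. Its proof combines port-based teleportation [12], the use of data hiding to construct PPT states [13], the Smolin state [14], and the idea of one-time programs [15].

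**Lemma 1.** *Let $\Lambda$ be a channel from Bob's and Charlie's inputs to a register of Charlie. If $\Lambda'=\Lambda\circ T$ is CP, then $\Lambda$ is a limit of PPT assisted LOCC operations in diamond norm.*

*Proof.* After padding with local channels, we may assume that Bob's input and the output consist of qubits. Let $\mathcal P_k$ be conjugation by the Pauli string with label $k$.

*Storing keys.* Give each party two qubits, and put $s_i=Z_i\otimes Z_i$ and $t_i=X_i\otimes X_i$. The observables

$$O=\tfrac12(1+s_1+s_2-s_1s_2),\qquad O'=\tfrac12(1+t_1+t_2-t_1t_2)$$

commute, have eigenvalues $\pm1$, and are invariant under $\Gamma$. Each can be measured by LOCC. Since $\Gamma$ multiplies $s^\alpha t^\beta$ by $(-1)^{\alpha\cdot\beta}$,

$$(OO')^\Gamma=\tfrac14\sum_{\alpha,\beta\in\{0,1\}^2}(-1)^{(\alpha_1+\beta_2)(\alpha_2+\beta_1)}s^\alpha t^\beta=2OP,$$

where $P=\frac14(1+s_1t_2)(1+s_2t_1)$. The projector $P$ is invariant under $\Gamma$, and $2P$ has normalized trace $1/2$.

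We store $q$ keys $a=(a_1,\dots,a_q)$, each labelling a Pauli string on the output. For every pair of bits belonging to different keys, take $m$ fresh copies of the four-qubit system. Assign $O^{\otimes m}$ to one bit of the pair and $O'^{\otimes m}$ to the other.

Let $W_i$ be the product of the operators assigned to bit $i$, times $Z$ on a qubit of Charlie reserved for that bit. For a set $U$ of bits put $W_U=\prod_{i\in U}W_i$. With $D$ the total dimension,

$$\xi_a=D^{-1}\sum_U(-1)^{a\cdot U}W_U$$

is a state. Any one key can be read from it by LOCC, because the observables for its bits act on disjoint systems.

If $U$ lies within one key, then $W_U^\Gamma=W_U$. Otherwise $\pm W_U^\Gamma\le S_U$, where $S_U$ is a tensor product of identities and at least one factor $(2P)^{\otimes m}$. In particular $S_U^\Gamma=S_U$ and $\mathrm{Tr}S_U\le2^{-m}D$.

*A resource state.* Let $k$ label a uniformly random Pauli string on Bob's input. Define

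$$\sigma_a=\mathbb E_k\Big[(\mathrm{id}\otimes\mathcal P_k)(\Phi)\otimes\bigotimes_{j=1}^q(\mathrm{id}\otimes\mathcal P_{a_j}\circ\Lambda\circ\mathcal P_k)(\Phi')\Big],\qquad \mu[\Lambda]=\mathbb E_a[\sigma_a\otimes\xi_a].$$

Here $\Phi$ is maximally entangled between Bob and Charlie, with the dimension of Bob's input. The state $\Phi'$ is maximally entangled between two copies of the joint input. All $q$ ports belong to Charlie.

Bob teleports his input through the first factor, so that it arrives encrypted by $\mathcal P_k$. Charlie applies port-based teleportation to this system and his own input, and obtains a port number $j$. They read $a_j$, and Charlie undoes $\mathcal P_{a_j}$. This implements $\Lambda$ with an error that vanishes as $q\to\infty$ [12], independently of $m$.

*Making it PPT.* Expand

$$\mu[\Lambda]=\sum_U\hat\sigma_U\otimes W_U/D=\mu_1[\Lambda]+\mu_2[\Lambda],$$

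where $\mu_1$ collects the sets $U$ lying within one key, including the empty set. In each such term, all ports but at most one are maximally mixed. Moreover,

$$\mathbb E_k\big[(\mathrm{id}\otimes\mathcal P_k)(\Phi)\big]^{\otimes2}\ \propto\sum_{\text{Pauli }V}V^T\otimes V\otimes V^T\otimes V,$$

and transposing the first factor here has the same effect as transposing the last. Hence $\mu_1[\Lambda]^\Gamma=\mu_1[\Lambda']$.

We have $\|\hat\sigma_U^\Gamma\|_\infty\le\|\hat\sigma_U\|_2\le1$. Put $S=\sum 1\otimes S_U/D$, summed over the sets $U$ that meet at least two keys. Then $S$ dominates both $\pm\mu_2[\Lambda]^\Gamma$ and $\pm\mu_2[\Lambda']^\Gamma$. Therefore

$$\tilde\mu=\mu[\Lambda]+\mu_2[\Lambda']^\Gamma+S\ge0,\qquad \tilde\mu^\Gamma=\mu[\Lambda']+\mu_2[\Lambda]^\Gamma+S\ge0.$$

Finally, $\|\tilde\mu-\mu[\Lambda]\|_1\le2\,\mathrm{Tr}S$, which tends to zero as $m\to\infty$ at fixed $q$. After normalization, $\tilde\mu$ is the required PPT state. ∎

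We add singlets by a construction familiar from the PPT entanglement cost [16].

**Lemma 2.** *Let $\Lambda$ and $\mathcal M$ be CP maps with output at Charlie, with $\Lambda$ trace nonincreasing. Suppose that*

$$\pm\Lambda\circ T\preceq\mathcal M\circ T,\qquad \mathcal M^\dagger(1)\le\gamma,\qquad(\mathcal M\circ T)^\dagger(1)\le\gamma.$$

*Then PPT assisted LOCC with $\Phi_K$ approximates, to any accuracy, a channel that is $\succeq\Lambda/(1+2\gamma/K)$.*

*Proof.* Define

$$\tilde\Lambda(X\otimes\omega)=\frac{\mathrm{Tr}[\Phi_K\omega]\,\Lambda(X)+\mathrm{Tr}[\omega]\,\mathcal M(X)/K}{1+2\gamma/K}.$$

Since $\Phi_K^\Gamma=\mathbb F/K$, both $\tilde\Lambda$ and $\tilde\Lambda\circ T$ are CP and trace nonincreasing. Complete $\tilde\Lambda$ to a channel by preparing a fixed state with the missing probability. The result satisfies the hypothesis of Lemma 1. ∎

## Appendix B: The protocol

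**Proposition 1.** *Let $\rho$ have full rank. Let $\mathcal L=\mathcal L_{\mathcal U}+\mathcal L'$, where $\mathcal L_{\mathcal U}$ has jump operators $L_a\in\mathcal U$ and $\nu(\mathcal L_{\mathcal U})=t>0$. If $\log K_n\ge nh-a\sqrt n\log n$ with $a<t/4$, then*

$$\liminf_n\mathcal F_{\rm PPT}(n,K_n)\ge e^{-J(\mathcal L)/8}.$$

*Proof.* Any Hamiltonian term can be absorbed into $\mathcal L'$. Put

$$\delta=n^{-1/2},\qquad \mathcal J=\sum_aL_a\cdot L_a^\dagger,\qquad M=\Big(1+\delta\sum_aL_a^\dagger L_a\Big)^{-1/2}.$$

The channel $\mathcal E=(\mathrm{id}+\delta\mathcal J)\circ\mathrm{Ad}_M$ on $B$ equals $\mathrm{id}+\delta\mathcal L_{\mathcal U}+O(\delta^2)$.

*The target map.* Let $k_\pm=t\sqrt n\pm n^{1/3}$ and

$$\mathcal D=\sum_{k_-\le|S|\le k_+}\delta^{|S|}\mathcal J_S,$$

where $\mathcal J_S$ applies $\mathcal J$ to the copies in $S$. With $r=\sqrt{n\log n}$, define the spectral projectors

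$$\Pi_Q=\{\rho_Q^{\otimes n}\ge2^{-nS(\rho_Q)-r}\},\qquad\Pi_C=\{\rho_C^{\otimes n}\le2^{-nS(\rho_C)+r}\}.$$

Set $\Theta=\Pi_Q\Pi_C$ and $\Lambda=\mathrm{Ad}_\Theta\circ\mathcal D\circ\mathrm{Ad}_{M^{\otimes n}}$, with the whole output at Charlie.

In $\mathcal E(\rho)^{\otimes n}$ the number of jumps is binomial with mean $t\sqrt n+O(1)$. The means of $\log\rho_Q^{\otimes n}$ and $\log\rho_C^{\otimes n}$ are shifted by only $O(\sqrt n)$. Chebyshev's inequality and the gentle measurement lemma give

$$\|\Lambda(\rho^{\otimes n})-\mathcal E(\rho)^{\otimes n}\|_1\to0.\tag{B1}$$

*Cancellation.* The Choi matrix of $\mathcal D\circ T$ is $\mathbb F^{\otimes n}Y$, where

$$Y=\sum_{k_-\le|S|\le k_+}\delta^{|S|}y_S,\qquad y=\sum_aL_a\otimes L_a^\dagger.$$

This Choi matrix is Hermitian, and its square is $Y^\dagger Y$. Let $\mathcal S_0$ be the CP map with Choi matrix $Y^\dagger Y$, and let $\mathcal S_*(X)=\mathrm{Tr}[X]\,1$. For every $\lambda>0$,

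$$\pm\mathcal D\circ T\preceq\tfrac12(\lambda\mathcal S_*+\mathcal S_0/\lambda).$$

Expand $(\mathcal S_0^\dagger\otimes\mathrm{id})(\rho_Q^{\otimes n})$ as a sum over pairs $S,S'$. A copy lying in exactly one of the two sets contributes $\mathrm{Tr}_B[L_a\rho_Q]$ or its adjoint, and these vanish. Only the terms $S=S'$ survive. For a constant $c$ independent of $n$, we obtain

$$(\mathcal S_0^\dagger\otimes\mathrm{id})(\rho_Q^{\otimes n})\le\lambda^2\,1\otimes\rho_C^{\otimes n},\qquad \lambda^2:=\sum_{j\ge k_-}\frac{c^j}{j!}.\tag{B2}$$

Here we used $\binom nj\delta^{2j}\le1/j!$. Stirling's formula gives

$$\log\lambda=-\tfrac t4\sqrt n\log n+O(\sqrt n).$$

*A PPT majorant.* Let $\Delta_x(X)=xX+(1-x)\mathrm{Tr}[X]\,1/d_B$. For $0\le x\le1/(d_B+1)$, both $\Delta_x$ and $\Delta_x\circ T$ are channels.

The map $\mathcal S_0\circ\Delta_x^{\otimes n}$ is a polynomial in $x$ of degree at most $q=\lceil2k_+\rceil$. Lagrange interpolation at the points $x_i=i/(q(d_B+1))$, $0\le i\le q$, yields

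$$\mathcal S_0=\sum_i\alpha_i\,\mathcal S_0\circ\Delta_{x_i}^{\otimes n},\qquad \sum_i|\alpha_i|\le\frac{(2q(d_B+1))^q}{q!}=2^{O(\sqrt n)}.$$

Define

$$\mathcal S=\tfrac12\Big(\lambda\mathcal S_*+\lambda^{-1}\sum_i|\alpha_i|\,\mathcal S_0\circ\Delta_{x_i}^{\otimes n}\Big).$$

Then $\mathcal S$ and $\mathcal S\circ T$ are CP, and $\pm\mathcal D\circ T\preceq\mathcal S$. Adjoints of channels are unital and CP, so both maps satisfy (B2) with $\lambda\,2^{O(\sqrt n)}$ in place of $\lambda^2$.

Take $\mathcal M=\mathrm{Ad}_\Theta\circ\mathcal S\circ T\circ\mathrm{Ad}_{M^{\otimes n}}$. Since

$$\Theta^\dagger\Theta\le2^{nS(\rho_Q)+r}\,\Pi_C\,\rho_Q^{\otimes n}\,\Pi_C,$$

Lemma 2 applies with $\gamma=2^{nh+2r+O(\sqrt n)}\lambda$. Thus $\gamma/K_n\to0$. By (B1), Bob and Charlie can produce $\mathcal E(\rho)^{\otimes n}$, with $Q^n$ at Charlie, up to vanishing error.

Charlie finally applies $e^{\delta\mathcal L'}$ to each copy. The fidelity per copy is $1-\delta^2J(\mathcal L)/8+O(\delta^3)$ [17], and the claim follows. ∎

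## Appendix C: Saving singlets forces errors

Let $|\psi\rangle^{AEQ}$ purify $\rho$, and let $R\subseteq AE$ be the support of its marginal on $AE$. Then $|\psi\rangle^{RQ}$ has full Schmidt rank. We write $\psi$ for its projector, $\pi=1-\psi$, and $\langle X\rangle=\langle\psi|X|\psi\rangle$. For a single-copy operator $X$, let $\hat X$ be its sum over the $n$ copies.

The number of errors is $N=\hat\pi$. The projector $\Pi_k$ onto $N\le k$ defines the almost-power subspace of [18]. Let $\Omega$ be a vector purifying the output of a protocol on $\psi^{\otimes n}$.

We also need slightly tilted inputs. For Hermitian $G$ on $R$ with $\langle G\rangle=0$, let $\psi_G$ and $\Omega_G$ be the normalized versions of $e^{G/\sqrt n}|\psi\rangle$ and $e^{\hat G/\sqrt n}\Omega$. Then $\Omega_G$ is the output of the same protocol on $\psi_G^{\otimes n}$. Put

$$m(G)=2\langle G(\log\rho_C-\log\rho_Q)\rangle.$$

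**Proposition 2.** *Let $\rho_Q$ have full rank. Fix $G$ and $t>0$, and put $k=t\sqrt n$.*

*(a) For PPT assisted protocols with $\log K_n\le nh-a\sqrt n\log n$ and $t<4a$, we have $\|\Pi_k\Omega_G\|\to0$.*

*(b) Consider LOCC protocols, or PPT assisted protocols when $\rho^{BC}$ is faithful. There is a constant $\kappa$, depending only on $\rho$, with the following property. If $\log K_n\le nh+b\sqrt n$ and $g:=m(G)-b-\kappa t>0$, then $\limsup_n\|\Pi_k\Omega_G\|\le\kappa/g$.*

### Truncation

Let $\theta_R$ and $\theta_C$ be the means of $-\log\rho_R^{\otimes n}$ and $-\log\rho_C^{\otimes n}$ in $\psi_G^{\otimes n}$. Then

$$\theta_R-\theta_C=nh+m(G)\sqrt n+O(1).$$

Put $\ell=\log\rho_Q-\log\rho_R$, fix $c>0$, and define

$$P_R=\{\rho_R^{\otimes n}\le2^{-\theta_R+c\sqrt n}\},\qquad P_C=\{\rho_C^{\otimes n}\ge2^{-\theta_C-c\sqrt n}\},$$

$$P_Q=\{\rho_Q^{\otimes n}\le2^{-\theta_R+c\sqrt n+\|\ell\|k}\}.$$

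By Chebyshev's inequality, $P_R$ and $P_C$ each move the input vector by at most $v/c+o(1)$, where $v$ depends only on $\rho$.

Since $\ell|\psi\rangle=0$, the operator $\hat\ell$ commutes with $N$ and satisfies $|\hat\ell|\le\|\ell\|N$. Hence $\Pi_k(1-P_Q)P_R=0$.

Let $\Xi$ be the vector obtained by inserting $P_C$ before the protocol and $P_Q$ after it. For both $\Xi'=\Xi$ and $\Xi'=P_R\Xi$, the preceding facts give

$$\|\Pi_k\Omega_G\|\le\|\Pi_k\Xi'\|+3v/c+o(1).\tag{C1}$$

We have $\mathrm{rank}\,P_C\le2^{\theta_C+c\sqrt n}$. The bounds below are expressed through

$$\beta=K\,2^{\theta_C-\theta_R+2c\sqrt n+\|\ell\|k}.$$

Let $\tau$ be the marginal of $P_R\Xi$ on $R^nQ^n$. The truncated input, together with $\Phi_K$, has Schmidt rank at most $K\,\mathrm{rank}\,P_C$ between Charlie and everyone else.

### Proof of (a)

Let $T_R$ be transposition in the Schmidt basis. The trace norm of the partial transpose cannot increase under the protocol, so $\|\tau^{T_R}\|_1\le K\,\mathrm{rank}\,P_C$.

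With $w=(\rho_R\otimes\rho_Q)^{1/2}$, which commutes with $\mathbb F$,

$$(\psi+s\pi)^{T_R}=w\,[\mathbb F+s(w^{-1}-\mathbb F)].$$

For imaginary $s$ the bracket has norm at most $e^{c_1|s|^2}$, with $c_1$ depending only on $\rho$. The polynomial $\varphi(s)=\mathrm{Tr}[\tau(\psi+s\pi)^{\otimes n}]=\mathrm{Tr}[\tau s^N]$ therefore obeys

$$|\varphi(s)|\le\beta e^{c_1n|s|^2}\quad(s\in i\mathbb R),\qquad|\varphi(s)|\le1\quad(|s|\le1).$$

Substitute $s=\frac12n^{-1/4}(\zeta-1/\zeta)$. On $|\zeta|=1$ the first bound gives $\beta e^{c_1\sqrt n}$. On $|\zeta|=\zeta_0$ the second bound applies, where $\zeta_0>1$ solves $\zeta_0+1/\zeta_0=2n^{1/4}$.

The point $\zeta=\zeta_0/e$ corresponds to $s=1/e+o(1)$. There, Hadamard's three-circles theorem gives

$$\varphi(s)\le(\beta e^{c_1\sqrt n})^{1/\ln\zeta_0}\le e^{-(4a-o(1))\sqrt n}.$$

Thus $\|\Pi_kP_R\Xi\|^2\le s^{-k}\varphi(s)\to0$. Letting $c\to\infty$ in (C1) proves (a).

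### Proof of (b) for LOCC

Here $\tau$ is a subnormalized mixture of unit vectors $u$ of Schmidt rank at most $K\,\mathrm{rank}\,P_C$. The support $P$ of each $u$ on $R^n$ lies in $P_R$.

Every unit vector in the range of $\Pi_k$ has the form $X|\psi\rangle^{\otimes n}$ with $X=\sum_{|S|\le k}X_S$. Here $X_S$ acts on the copies of $Q$ in $S$, and it is a sum of tensor products of operators with mean zero in $\rho_Q$. The numbers $a_S=\|X_S|\psi\rangle^{\otimes n}\|$ satisfy $\sum_S a_S^2=1$.

With $\varrho=\rho_Q^{\otimes n}$, and identifying $R$ with $Q$ through the Schmidt basis,

$$|\langle u|X|\psi^{\otimes n}\rangle|^2\le\mathrm{Tr}[P\varrho^{1/2}(X^\dagger X)^T\varrho^{1/2}]\le\sqrt\beta\,\|\varrho^{1/4}X^\dagger X\varrho^{1/4}\|_2.$$

The square of the last norm is a sum of terms

$$\mathrm{Tr}[\varrho^{1/2}X_{S_1}^\dagger X_{S_2}\varrho^{1/2}X_{S_3}^\dagger X_{S_4}].$$

Such a term vanishes if some copy lies in exactly one of the four sets. Otherwise its modulus is at most $p^{-2k}\prod_j a_{S_j}$, where $p$ is the smallest eigenvalue of $\rho_Q$.

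Let $\xi_i$ be independent variables, equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. They have mean zero, and their second, third and fourth moments are at least one. The sum is therefore at most

$$p^{-2k}\,\mathbb E\Big(\sum_Sa_S\prod_{i\in S}\xi_i\Big)^4\le(45/p^2)^k.$$

The last step is hypercontractivity [19, Theorem 10.21]: a function of degree at most $k$ in independent variables with minimum atom probability $\lambda$ satisfies $\|f\|_4^4\le(9/\lambda)^k\|f\|_2^4$. Hence

$$\|\Pi_kP_R\Xi\|^2\le\sqrt{\beta\,(45/p^2)^k}.\tag{C2}$$

### Proof of (b) for faithful states

Identify $R$ with a copy $B'C'$ of $BC$, using a product basis in which $\rho_B$ is diagonal. Then $|\psi\rangle=\rho_R^{1/2}\sum_{b,c}|bc\rangle|bc\rangle$. In this part $\Gamma$ transposes $B'$.

We first construct $\epsilon\in(0,1)$, an operator $z$ on $RQ$, and $\sigma\ge0$ on $R$, such that

$$z\ge\rho_R^{1/2}(\psi+\epsilon\pi)\rho_R^{1/2},\qquad\pm z^\Gamma\le\sigma\otimes\rho_Q,\qquad\mathrm{Tr}_{B'}\sigma=1.\tag{C3}$$

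Write

$$|\chi\rangle=\rho_{B'}^{-1/2}|\psi\rangle=\sum_b|b\rangle\otimes W|b\rangle,$$

where $W$ is an isometry into $C'Q$. With $V=1\otimes W$, we have $Z:=|\chi\rangle\langle\chi|^\Gamma=V\mathbb FV^\dagger$.

For an operator $Y$ on $C'$,

$$(W^\dagger YW)^T=\rho_{B'}^{-1/2}\,\mathrm{Tr}_{C'}[\rho_RY]\,\rho_{B'}^{-1/2}.$$

Faithfulness says precisely that $Y\mapsto W^\dagger YW$ is onto. Choose a basis $X_a$ of the Hermitian operators on $B'$ with $\mathrm{Tr}[\rho_{B'}X_a]=0$, and Hermitian $Y_a$ with $W^\dagger Y_aW=X_a$. Define

$$\Sigma=\sum_aX_a\otimes Y_a,\qquad\Sigma_0=V^\dagger\Sigma V=\sum_aX_a\otimes X_a,$$

$$\mathsf E=\Sigma Z+Z\Sigma-V\Sigma_0\mathbb FV^\dagger+\lambda(1-VV^\dagger).$$

Because $\Sigma_0$ commutes with $\mathbb F$, the operator $\mathsf E$ is Hermitian and $\mathsf EV=\Sigma V\mathbb F$. Consequently $1+s\Sigma\mp(Z+s\mathsf E)$ annihilates the kernel of $1\mp Z$ for every real $s$. For small $s>0$ it follows that

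$$\pm(Z+s\mathsf E)\le1+s\Sigma.$$

Next put $|x_a\rangle=X_a^T|\chi\rangle$ and $|y_a\rangle=Y_a|\chi\rangle-|x_a\rangle$. Since $VV^\dagger Y_a|\chi\rangle=|x_a\rangle$, the vectors $y_a$ are orthogonal to the range of $V$. Transposing each term of $\mathsf E$ gives

$$\mathsf E^\Gamma=\sum_a\big(|x_a\rangle\langle x_a|+|y_a\rangle\langle x_a|+|x_a\rangle\langle y_a|\big)+\lambda(1-VV^\dagger).$$

The $x_a$ form a basis of the orthogonal complement of $\rho_{B'}|\chi\rangle$ within the range of $V$. Fix $\lambda$ large, before choosing $s$. Then $\mathsf E^\Gamma\ge0$, with kernel spanned by $\rho_{B'}|\chi\rangle$.

Let $\Upsilon=\rho_{B'}^{1/2}\otimes\rho_Q^{1/2}$. We have $\Upsilon|\chi\rangle=\rho_R^{1/2}|\psi\rangle$. The positive operator $\Upsilon^{-1}\rho_R^{1/2}\pi\rho_R^{1/2}\Upsilon^{-1}$ has the same kernel as $\mathsf E^\Gamma$. Hence (C3) holds for small $\epsilon$ with

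$$z=\Upsilon\big(|\chi\rangle\langle\chi|+s\mathsf E^\Gamma\big)\Upsilon,\qquad\sigma=\rho_{B'}^{1/2}(1+s\Sigma)\rho_{B'}^{1/2}.$$

Now let $\Lambda$ be the protocol with $\Phi_K$, $P_C$ and $P_Q$ inserted, and let $\mathsf C_\Lambda$ be its Choi matrix. From $\pm\Phi_K^\Gamma\le1/K$ we get $\pm\Lambda\circ T\preceq K\mathcal M$, where $\mathcal M$ is a channel preceded by $P_C$ and followed by $P_Q$. Therefore

$$\mathrm{Tr}[\Lambda(\psi^{\otimes n})(\psi+\epsilon\pi)^{\otimes n}]\le\mathrm{Tr}[\mathsf C_\Lambda z^{\otimes n}]\le K\,\mathrm{Tr}[\mathsf C_{\mathcal M}(\sigma\otimes\rho_Q)^{\otimes n}]\le\beta.$$

In the last step we bounded $\rho_Q^{\otimes n}$ on the range of $P_Q$, and used $\mathrm{Tr}_{B'}\sigma=1$ together with the rank of $P_C$.

It remains to include the tilt. Since $\langle G\rangle=0$, a Schur complement shows that

$$e^{G/\sqrt n}\big(\psi+\tfrac\epsilon2\pi\big)e^{G/\sqrt n}\le(1+O(1/n))(\psi+\epsilon\pi).$$

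It follows that

$$\|\Pi_k\Xi\|^2\le O(1)\,\beta\,(2/\epsilon)^k.\tag{C4}$$

To finish both cases of (b), note that

$$\log\beta\le\big(b-m(G)+2c+\|\ell\|t\big)\sqrt n+O(1).$$

Choose $\kappa\ge9v$ that also exceeds $\|\ell\|+\log(45/p^2)$ and, in the faithful case, $\|\ell\|+\log(2/\epsilon)$. With $c=g/3$, the right-hand sides of (C2) and (C4) tend to zero. Then (C1) gives the claim. ∎

## Appendix D: Proofs of Theorems 1 and 2

### Errors reduce the fidelity

We need one fact from perturbation theory. Suppose $M(\delta)$ is a smooth family of operators defined on $RQ$ with $M^\dagger M=1-2\delta D+O(\delta^2)$, where $D\ge0$ has kernel spanned by $|\psi\rangle$. The entries of $M^\dagger M$ connecting $|\psi\rangle$ to its complement are $O(\delta^2)$, while the gap is of order $\delta$. Hence

$$\|M(\delta)\|^2=\|M(\delta)|\psi\rangle\|^2+O(\delta^3).\tag{D1}$$

**Lemma 3.** *For regular $\rho$ we have $J_0>0$. There is a Hermitian $G$ on $R$ with $\langle G\rangle=0$ such that, for all $x>0$ and $0<u<1$, the fidelity of any protocol satisfies*

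$$F\le(1+o(1))\,e^{2x^2/J_0}\,\big\|e^{-xuN/\sqrt n}\,\Omega_{xG}\big\|.\tag{D2}$$

*Proof.* If $\mathcal L(\rho)=0$, then every $e^{s\mathcal L}$ preserves $\rho$, so regularity gives $\mathcal L=0$. The generators form a closed cone, on which $J(\mathcal L)$ is therefore at least a positive constant times $\|\mathcal L\|^2$. Thus $J_0$ is positive and attained.

Let $H=\mathsf S/J_0$, with $\mathsf S$ belonging to a minimizer. Then $\langle H\rangle=0$ and $\langle H^2\rangle=1/J_0$. Optimality on a convex set gives, for all generators,

$$\mathrm{Tr}[H\mathcal L(\rho)]\ge\nu(\mathcal L)=\mathrm{Tr}[\pi\,\mathcal L(\psi)].$$

By conditional complete positivity [20], the operators $\mathcal L(\psi)$ are exactly the Hermitian $X$ with $\mathrm{Tr}_QX=0$ and $\pi X\pi\ge0$. A depolarizing generator makes $\pi X\pi$ strictly positive on the range of $\pi$.

Conic duality then supplies a Hermitian $G$ on $R$ such that

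$$H_0+G\ge\pi,\qquad(H_0+G)|\psi\rangle=0,$$

where $H_0$ is the compression of $H$ to $RQ$. In particular $\langle G\rangle=0$. Also $(H+G)|\psi\rangle$ is orthogonal to $RQ$, so

$$\langle H^2\rangle=\langle G^2\rangle+\langle(H+G)^2\rangle.$$

Put $\delta=n^{-1/2}$ and

$$M=e^{-\delta xH}e^{-\delta xG}e^{\delta xu\pi}.$$

Equation (D1) applies with $D=x(H_0+G-u\pi)$ and gives $\|M^{\otimes n}\|\to e^{x^2\langle(H+G)^2\rangle}$.

By Uhlmann's theorem, $F=\langle\Omega'|\Omega\rangle$ for a vector $\Omega'$ whose marginal on $A^nQ^n$ is $\rho^{\otimes n}$. We can write

$$F=\big\langle e^{\delta x\hat H}\Omega'\,\big|\,M^{\otimes n}e^{-\delta xuN}\,\big|\,e^{\delta x\hat G}\Omega\big\rangle.$$

The norms of the two outer vectors are fixed by their marginals. They converge to $e^{x^2\langle H^2\rangle}$ and $e^{x^2\langle G^2\rangle}$. The three exponents add up to $2x^2/J_0$, and the Cauchy–Schwarz inequality gives (D2). ∎

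It follows that, for every $t>0$,

$$F\le(1+o(1))\,e^{2x^2/J_0}\big(e^{-xut}+\|\Pi_{t\sqrt n}\Omega_{xG}\|\big).\tag{D3}$$

### Proof of Theorem 2

The bound $E_{\rm LOCC}\le nh+O(\sqrt n)$ follows from the random measurement protocol of [1], applied to the purification with rank-one measurements. With typical projectors of width $O(\sqrt n)$, its error is controlled by the truncation error and by the ratio $2^{nh+O(\sqrt n)}/K$. The same upper bound then holds for $E_{\rm PPT}$.

For the lower bounds in parts 1 and 2, use (D3) with $x=1$ and $u=1/2$. First choose $t$ large, and then choose $b$ sufficiently negative in Proposition 2(b). This gives $\limsup F<f$ whenever $\log K\le nh+b\sqrt n$.

For part 3, suppose that $\log K\le nh-a\sqrt n\log n$ with $a>0$. Use Proposition 2(a) in (D3), let $t\uparrow4a$ and $u\uparrow1$, and set $x=aJ_0$. This gives

$$\limsup_n F\le e^{-2a^2J_0}.\tag{D4}$$

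Conversely, scale a nearly optimal generator for $J_1$ by $t>4a$, apply Proposition 1, and let $t\downarrow4a$. If $\log K\ge nh-a\sqrt n\log n$, this gives

$$\liminf_n\mathcal F_{\rm PPT}\ge e^{-2a^2J_1}.$$

Solving both bounds for $a$ proves part 3. ∎

### Proof of Theorem 1

If $h>0$ and $K=1$, then (D4) holds for every $a$, which proves part 1. Part 3 follows from Proposition 1 with $a=0$, by scaling a fixed $\mathcal L_{\mathcal U}$ to zero.

For parts 2 and 4, suppose that $F\to1$ along a subsequence, with $h=0$ and $K=1$. We will derive a contradiction with Proposition 2(b).

Fix $t>0$. By (D2) with $u=1/2$, the probability of $N>t\sqrt n$ in $\Omega_{xG}$ is asymptotically at most

$$\frac{1-e^{-4x^2/J_0}}{1-e^{-xt}}.$$

This tends to zero as $x\to0$. Also $\langle\Omega|\Omega_{xG}\rangle\to e^{-x^2\langle G^2\rangle/2}$. Hence $N/\sqrt n\to0$ in probability in $\Omega$.

We now transfer this to an arbitrary tilt $G'$. With $\delta=n^{-1/2}$, put

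$$M'=e^{\delta G'}e^{-2\delta\pi}e^{-\delta G'}e^{\delta\pi}.$$

Then $M'|\psi\rangle=|\psi\rangle+2\delta^2G'|\psi\rangle+O(\delta^3)$, and (D1) gives $\|M'^{\otimes n}\|\to1$. For $\mathsf B=e^{\delta\hat G'}$ we have the identity

$$\langle\mathsf B^2\Omega|e^{-2\delta N}\Omega\rangle=\langle\mathsf B\Omega|M'^{\otimes n}e^{-\delta N}|\mathsf B\Omega\rangle.$$

The left side equals $\|\mathsf B\Omega\|^2+o(1)$, because $\|\mathsf B^2\Omega\|$ is bounded. It follows that $\|e^{-\delta N}\Omega_{G'}\|\to1$, and therefore

$$\|\Pi_{\sqrt n}\,\Omega_{G'}\|\to1.\tag{D5}$$

The linear functional $m$ vanishes identically only if $\log\rho_C-\log\rho_Q$ is a multiple of the identity. That would mean $\rho_Q=1/d_B\otimes\rho_C$ and $h=\log d_B>0$. We can thus choose $G'$ with $m(G')>3\kappa$. Proposition 2(b), with $b=0$ and $t=1$, bounds the limit in (D5) by $1/2$. This is the required contradiction. ∎

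## Appendix E: Regular states

If a channel on $Q$ fixes a state $\rho_Q$ of full rank, its fixed points have the form $\rho_Q^{1/2}\mathcal A\rho_Q^{1/2}$ for a $*$-algebra $\mathcal A$ [20]. A state of full rank is therefore regular whenever the operators

$$\rho_Q^{-1/2}\,\langle i|\rho|j\rangle_A\,\rho_Q^{-1/2}$$

generate the full matrix algebra.

Choose Hermitian $H_1,H_2$ that generate this algebra. For any $\rho_Q$ of full rank and small $\epsilon>0$, the state

$$\tfrac12\,\rho_Q^{1/2}\big(1+\epsilon X^A\otimes H_1+\epsilon Z^A\otimes H_2\big)\rho_Q^{1/2}$$

is a regular extension to a qubit $A$. The same construction works for larger $A$, with $X^A$ and $Z^A$ acting on a two-dimensional subspace and $1/d_A$ in place of $\frac12$.

Failure to generate the full algebra is the vanishing of real-analytic functions on the connected set of full-rank states. By the example these functions are not all identically zero, so failure occurs on a set of measure zero.
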